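# A Short Proof of the Dutta–Singh Threshold Theorem for Uplink-Downlink Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dutta and Singh study a Markov decision process (MDP) in which an energy harvesting sensor schedules the uplink and downlink of a half-duplex controller for a scalar plant. Their main theorem states that, for a deadbeat controller and finite discounted quadratic cost, some optimal policy sends an available control packet exactly when the magnitude of the plant state reaches a threshold. We give a short, self-contained proof under the same hypotheses. In their model, each slot supplies at least one unit of energy and a transmission consumes one. We show that all nonempty batteries therefore have the same value. The cost of a dropped packet then cancels between the three actions, and what remains is a comparison of a constant with a monotone function. This needs one structural induction and no folding of the MDP. It also shows that all positive battery levels can share one threshold. Separately, we allow slots with no harvest, which their model excludes, under the condition $\beta a^2(1+p)<1$ on the discount factor $\beta$, plant gain $a$ and drop probability $p$.

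**Keywords**—Wireless networked control system, half-duplex controller, energy harvesting, Markov decision process, threshold policy.

## I. Introduction

### A. Literature Review

A wireless networked control system closes its feedback loop over two lossy links. The uplink carries measurements from the sensor to the controller, and the downlink carries commands from the controller to the actuator. A half-duplex controller can use only one of them in each slot. The scheduler must therefore choose between refreshing the controller's information and acting on it.

*Scheduling the uplink alone:* Threshold rules for remote estimation were obtained by Lipsa and Martins [2], and for an energy harvesting sensor by Nayyar et al. [3]. Ward and Martins [4, Lemma 4] show by direct induction that a value function is even and non-decreasing in the magnitude of the error. Chakravorty and Mahajan [5, Sec. IV-E] obtain a threshold by comparing such a function with the constant cost that follows a successful transmission. In [6] they derive general conditions for this structure by folding an MDP onto the half-line. We use the induction of [4] and the comparison of [5]. The Gaussian inequality behind both is the scalar case of Anderson's inequality [7].

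*Scheduling both links:* Imer and Başar [8] study the choice between measuring and controlling over perfect channels. Huang et al. [9] treat lossy channels, with the controller as scheduler. Dutta and Singh [1] move the scheduler to an energy harvesting sensor, and their theorem is the subject of this paper.

The argument in [1] is the only earlier one for this theorem that we know of. It proves evenness of the value function, builds a folded MDP, proves the two MDPs equivalent, and establishes monotonicity in both the plant state and the battery level. It then compares the downlink with each of the other actions, in one case by differentiating a difference of action values.

### B. Contributions

1) We prove Theorem 1 and Corollary 1 of [1] under the hypotheses of [1], using none of its results. The added observation is that, with harvests in $\{1,\dots,L\}$ as in [1], the battery level drops out of the action values. All three actions can then be compared at once, through the single formula (6).

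2) Under the same hypotheses, we identify the threshold as the crossing point of a constant and a continuous monotone function. It is the same for all positive battery levels.

3) The proof closes a gap in [1]. Step C1 there infers the sign of the derivative of a difference of value functions from the sign of the difference. That inference is not valid in general, but we show that the difference is identically zero.

4) In a separate result, not needed for the main theorem, we allow zero harvests provided $\beta a^2(1+p)<1$.

*Notation:* $\mathbb Z_+$ and $\mathbb R_+$ are the non-negative integers and reals. A function $g$ on $\mathbb R$ is *non-decreasing in $|x|$* if $|x|\le|x'|$ implies $g(x)\le g(x')$. Such a function is even. We set $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

## II. Problem Formulation

### A. System Model

We recall the model of [1]. The plant is
$$x(t+1)=ax(t)+v(t)+w(t),$$
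where $a\in\mathbb R$, the noises $w(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $v(t)$ is the control input.

*Scheduler and channels:* In each slot the sensor idles ($u=0$), activates the uplink ($u=1$), or activates the downlink ($u=2$). Packets are dropped independently with probability $p\in[0,1]$. The age of the controller's latest measurement is $\tau\in\mathbb Z_+$. The variable $y\in\{0,1\}$ equals $1$ when the controller holds a control packet. The downlink requires $y=1$.

*Battery:* The battery level is $b\in\mathbb B:=\{0,\dots,B\}$, and the uplink requires $b\ge1$. The harvests $\ell$ are i.i.d., and the next level is
$$b_+=\min\{b+\ell-\mathbb 1(u=1),\,B\},\qquad \ell\in\{1,\dots,L\}.\tag{1}$$
This range of $\ell$ is the one defined in [1, Sec. II-A]. Although one normalizing sum there starts at $\ell=0$, the optimality equations of [1] and the proof of its theorem all sum over $\ell=1,\dots,L$.

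*Controller:* When a control packet is delivered, the input is $v=K\hat x$, where $\hat x$ is the controller's prediction of the state. In all other slots $v=0$.

**Assumption 1.** The gain is deadbeat, that is, $K=-a$.

A delivered control thus cancels the predicted part of the state. In the MDP of [1], the state that remains is a fresh draw $\xi_\tau\sim\mathcal N(0,\varepsilon(\tau))$, with $\varepsilon(\tau)=\sum_{j=0}^{\tau}a^{2j}$. The theorem of [1] and our results concern this MDP. Our proofs hold for any positive values of $\varepsilon(\tau)$.

### B. Cost Function

Fix $\beta\in(0,1)$. For an initial state $s=(x,\tau,y,b)$ and a possibly history-dependent policy $\phi$, let
$$J(s;\phi)=\mathbb E_\phi\Big[\sum_{t=0}^\infty\beta^t x(t)^2\Big],\qquad V(s)=\inf_\phi J(s;\phi).\tag{2}$$
A policy is optimal if it attains $V(s)$ for every $s$.

**Assumption 2.** Some policy has finite cost from every state.

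## III. MDP Formulation

The state space is $\mathcal S=\mathbb R\times\mathbb Z_+\times\{0,1\}\times\mathbb B$. The set $\mathcal U(y,b)$ of admissible actions contains $0$ always, $1$ if $b\ge1$, and $2$ if $y=1$. The next state $s_+$ is given by (1) and
$$(x_+,\tau_+,y_+)=\begin{cases}(ax+w,\ \tau+1,\ y)&\text{if $u=0$ or the packet is dropped},\\ (ax+w,\ 1,\ 1)&\text{if $u=1$ and the packet is delivered},\\ (\xi_\tau,\ \tau+1,\ 0)&\text{if $u=2$ and the packet is delivered}.\end{cases}\tag{3}$$
The variables $w$, $\xi_\tau$, $\ell$ and the channel outcome are independent of each other and of the past. This is the transition law [1, (11)–(13)], with its Gaussian densities normalized.

### A. Value Iteration

For measurable $f:\mathcal S\to[0,\infty]$, define
$$Q_f(s;u)=x^2+\beta\,\mathbb E[f(s_+)\mid s,u],\qquad Tf(s)=\min_{u\in\mathcal U(y,b)}Q_f(s;u).\tag{4}$$
Let $V_0=0$ and $V_{n+1}=TV_n$. The next fact is standard [10, Ch. 4]. We include its proof, which uses only non-negative costs and finite action sets.

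**Proposition 1.** We have $V_n\uparrow V$ and $V=TV$. Every measurable stationary policy that minimizes $Q_V(s;\cdot)$ at each state is optimal.

*Proof.* Since $T$ is monotone and $V_1\ge V_0$, the iterates increase to a limit $V_\infty$. Monotone convergence and finiteness of the action sets give $V_\infty=TV_\infty$. By conditioning on the first step and inducting on $n$, every policy costs at least $V_n$ over its first $n$ slots. Hence $V_\infty\le V$.

Now let $\phi$ be a measurable minimizer of $Q_{V_\infty}(s;\cdot)$, for example the smallest one. Iterating $V_\infty(s)=Q_{V_\infty}(s;\phi(s))$ shows that $V_\infty$ is at least the $n$-slot cost of $\phi$, for every $n$. Thus $V_\infty\ge J(\cdot\,;\phi)\ge V$. ∎

### B. Eliminating the Battery

For $f$ as above, put
$$F_f(x,\tau,y)=\mathbb E\,f(ax+w,\tau,y,B),\qquad R_f(\tau)=\mathbb E\,f(\xi_\tau,\tau+1,0,B).\tag{5}$$

**Lemma 1.** Suppose that $f(x,\tau,y,b)=f(x,\tau,y,B)$ whenever $b\ge1$. Then every admissible action satisfies
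$$Q_f(s;u)=x^2+\beta p\,F_f(x,\tau+1,y)+\beta(1-p)\begin{cases}F_f(x,\tau+1,y),&u=0,\\ F_f(x,1,1),&u=1,\\ R_f(\tau),&u=2.\end{cases}\tag{6}$$

*Proof.* Admissibility gives $b-\mathbb 1(u=1)\ge0$. Since $\ell\ge1$, (1) shows that $b_+\ge1$ or $b_+=B$. We may therefore replace $b_+$ by $B$ in $f(s_+)$. Now average over the cases of (3). ∎

## IV. Structural Results

One induction gives everything that we need about $V$.

**Proposition 2.** For the MDP (1)–(3), the value function has the following properties.

A) $V(x,\tau,y,b)=V(x,\tau,y,B)$ whenever $b\ge1$.

B) $V(x,\tau,y,b)$ is non-decreasing in $|x|$.

C) $V(x,\tau,1,b)\le V(x,\tau,0,b)$.

*Proof.* The properties hold for $V_0=0$ and pass to pointwise limits. By Proposition 1, it suffices to show that $Tf$ has them whenever $f$ does. For such an $f$, formula (6) applies.

A) The right side of (6) does not involve $b$, and $\mathcal U(y,b)$ is the same for all $b\ge1$.

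B) By Lemma 2 in the Appendix, every term of (6) is non-decreasing in $|x|$. So is the minimum over $\mathcal U(y,b)$.

C) Changing $y$ from $0$ to $1$ does not increase (6) for $u=0$ or $u=1$, and it enlarges $\mathcal U(y,b)$. ∎

**Definition 1 (Threshold-type policy).** A stationary deterministic policy is of *threshold type* if there are numbers $x^\star(\tau,b)\in[0,\infty]$ such that it activates the downlink in state $(x,\tau,1,b)$ if and only if $|x|\ge x^\star(\tau,b)$.

An infinite threshold means that the downlink is never used at $(\tau,b)$. This value has to be allowed. For example, if $a=0$, $\sigma<1$ and $p<1$, a delivered control only raises the variance of the next state.

**Theorem 1.** Under Assumptions 1 and 2, the MDP (1)–(3) has an optimal policy of threshold type that depends on $x$ only through $|x|$. Its thresholds can be chosen so that
$$x^\star(\tau,0)\le x^\star(\tau,1)=\dots=x^\star(\tau,B).$$

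*Proof.* Write $F=F_V$ and $R=R_V$. By Proposition 2A, formula (6) holds with $f=V$.

Only idling is admissible in state $(x,\tau,0,0)$. Proposition 2C and Assumption 2 therefore give, for all $x\in\mathbb R$ and $\tau\in\mathbb Z_+$,
$$\beta F(x,\tau+1,1)\le\beta F(x,\tau+1,0)\le V(x,\tau,0,0)<\infty.$$
By Proposition 2B and Lemma 2, the function
$$h_{\tau,b}(x):=\begin{cases}F(x,\tau+1,1),&b=0,\\ \min\{F(x,\tau+1,1),\,F(x,1,1)\},&b\ge1,\end{cases}$$
is then continuous and non-decreasing in $|x|$.

Consider the state $(x,\tau,1,b)$. The first two terms of (6) are common to all actions. Hence the downlink minimizes $Q_V$ when
$$h_{\tau,b}(x)\ge R(\tau),\tag{7}$$
and an admissible action in $\{0,1\}$ minimizes $Q_V$ when (7) fails. Since $R(\tau)$ does not depend on $x$, condition (7) is equivalent to $|x|\ge x^\star(\tau,b)$, where
$$x^\star(\tau,b):=\inf\{x\ge0:\ h_{\tau,b}(x)\ge R(\tau)\}.$$

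Activate the downlink when $y=1$ and (7) holds. In every other state, take the smallest admissible action in $\{0,1\}$ that minimizes $Q_V$. This policy is measurable, depends on $x$ only through $|x|$, and is optimal by Proposition 1. Finally, $h_{\tau,0}\ge h_{\tau,1}=\dots=h_{\tau,B}$, which gives the relations between the thresholds. ∎

Theorem 1 contains Corollary 1 of [1]. Theorem 1 of [1] is stated for the *folded MDP*, whose plant state lies in $\mathbb R_+$ and whose transitions are (1) and (3) with $x_+$ replaced by $|x_+|$. That version follows by restriction.

**Corollary 1.** Under Assumptions 1 and 2, the folded MDP has an optimal policy that activates the downlink in state $(x,\tau,1,b)$ if and only if $x\ge x^\star(\tau,b)$.

*Proof.* Replacing $x_+$ by $|x_+|$ does not change (4) when $f$ is even in $x$. Each $V_n$ is even, by the proof of Proposition 2. Proposition 1 holds for both MDPs, so their iterates, value functions and action values agree on $x\ge0$. In particular, Assumption 2 for either MDP implies it for the other. The policy of Theorem 1, restricted to $x\ge0$, minimizes the folded action values and is therefore optimal. ∎

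This completes the proof of the theorem of [1]. Lemma 1 relies on $\ell\ge1$. If a slot can bring no energy, the terms for a dropped packet need not cancel, but their growth can still be bounded. The next result does this by comparing growth with that of $x^2$, an idea due to Ward and Martins [4, Lemmas 6 and 7].

**Proposition 3.** Let Assumption 1 hold, and let $\ell$ in (1) have any distribution on $\{0,\dots,L\}$. If $\beta a^2(1+p)<1$, then there is an optimal policy of threshold type.

*Proof.* Put $\gamma=\beta a^2<1$. Idling forever costs $x^2/(1-\gamma)$ plus a finite constant. Hence $V_n$, $V$ and their action values are finite.

Say that $g:\mathbb R\to\mathbb R$ has *slopes in* $[\alpha,\alpha']$ if both $g(x)-\alpha x^2$ and $\alpha'x^2-g(x)$ are non-decreasing in $|x|$. Such a $g$ is continuous. The property is preserved by averages, finite minima and finite pointwise limits. Apply Lemma 2 to the two differences, each shifted by a constant so as to be non-negative. This shows that $\mathbb E\,g(ax+w)$ has slopes in $[a^2\alpha,a^2\alpha']$.

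Suppose that every $f(\cdot,\tau,y,b)$ has slopes in $[\alpha,\alpha']$, with $\alpha\ge0$. By (3) and (4), $Q_f(\cdot\,;u)$ has slopes in
$$[1+\gamma\alpha,\ 1+\gamma\alpha']\ \text{ for }u\in\{0,1\},\qquad[1+\gamma p\alpha,\ 1+\gamma p\alpha']\ \text{ for }u=2.\tag{8}$$
Thus $Tf$ has slopes in $[1+\gamma p\alpha,\,1+\gamma\alpha']$. Iterating from $V_0=0$ shows that $V$ has slopes in $[\kappa,\kappa']$, where $\kappa=1/(1-\gamma p)$ and $\kappa'=1/(1-\gamma)$. The hypothesis gives
$$\kappa-p\kappa'=\frac{(1-p)\,(1-\gamma(1+p))}{(1-\gamma p)(1-\gamma)}\ge0.$$

Fix $\tau$ and $b$, and take $y=1$. By (8), the function
$$\min_{u\in\mathcal U(1,b)\setminus\{2\}}Q_V(s;u)-Q_V(s;2)$$
is continuous and non-decreasing in $|x|$. It is therefore non-negative exactly on a set of the form $\{|x|\ge x^\star(\tau,b)\}$. Use the downlink on this set, use the smallest minimizing action in every other state, and apply Proposition 1. ∎

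## V. Conclusion

In the MDP of [1], a slot always replaces the energy that it can consume. As a result, the downlink decision reduces to the single comparison (7), and the threshold theorem follows from the monotonicity of its left side. When zero harvests are allowed, we have proved the threshold structure for $\beta a^2(1+p)<1$. We have not settled the case of zero harvests with $\beta a^2(1+p)\ge1$, which lies outside the model of [1].

## Appendix: Preliminary Lemma

The monotonicity statement below is classical [7].

**Lemma 2.** Let $g:\mathbb R\to[0,\infty]$ be non-decreasing in $|x|$, and let $G(x)=\mathbb E\,g(ax+w)$ with $w\sim\mathcal N(0,\sigma^2)$. Then $G$ is non-decreasing in $|x|$. If $G$ is finite everywhere, it is continuous.

*Proof.* Let $\psi$ be the density of $w$. For $r\ge0$, the function
$$m\mapsto\mathbb P(|m+w|\le r)=\int_{m-r}^{m+r}\psi(z)\,dz$$
is even. Its derivative $\psi(m+r)-\psi(m-r)$ is non-positive for $m\ge0$. Every set $\{g\le c\}$ is empty, all of $\mathbb R$, or an interval with endpoints $\pm r$. Hence $\mathbb P(g(ax+w)>c)$ is non-decreasing in $|x|$. Integrating over $c\ge0$ proves the first claim.

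Now suppose that $G$ is finite, and let $x_k\to x$ with $|x_k|\le M$. Since $g$ has at most countably many discontinuities, $g(ax_k+w)\to g(ax+w)$ almost surely. These variables are bounded by $g(aM+w)+g(-aM+w)$, whose mean is $G(M)+G(-M)<\infty$. Dominated convergence gives $G(x_k)\to G(x)$. ∎
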